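# A necessary and sufficient condition on the weights of the ergodic-type method for split variational inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wen, Chen and Lu proved strong convergence of an ergodic-type method for a consistent system of split variational inclusions and fixed point problems of nonexpansive mappings. They assumed that the weights of the inclusions have bounded variation and stay away from zero. We determine exactly the weights for which the method converges for all consistent data and all strictly decreasing, nonsummable anchoring parameters tending to zero. The condition depends on the dimension of the Hilbert space, and it is different in every dimension. In infinite dimension it says that no weight tends to zero along a piecewise Bohr set. We also obtain the exact condition for weights dominated by a nonincreasing nonsummable sequence, when the anchoring parameters are correspondingly small. In particular, one inclusion per step is enough if it is selected by the binary digit sum of the step number, whereas cyclic selection can fail in the plane.

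Keywords: Split variational inclusion, nonexpansive mapping, ergodic-type iteration, control sequence, Bohr set, minimum norm solution.

*2020 MSC:* 47H09, 47H25, 47J25, 43A60.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are nonzero real Hilbert spaces. A mapping $S:H_1\to H_1$ is nonexpansive if it is $1$-Lipschitz, and a $\rho$-contraction if it is $\rho$-Lipschitz with $\rho<1$. We write $\mathrm{Fix}(S)$ for its set of fixed points. The resolvent of a maximal monotone operator $B$ is $J_\lambda^B=(I+\lambda B)^{-1}$, where $\lambda>0$.

Let $B$ on $H_1$ and $B_j$ on $H_2$ be maximal monotone, and let $A_j:H_1\to H_2$ be bounded and linear. The system of split variational inclusions asks for $x^*\in H_1$ with

$$0\in B(x^*),\qquad 0\in B_j(A_jx^*),\quad j=1,\dots,m. \tag{1.1}$$

We denote its solution set by $\mathscr S$. Problems of this form were studied by Byrne et al. [7]. Given nonexpansive mappings $S_1,S_2,\dots$ on $H_1$, we look for a point of $\Omega=\mathscr S\cap\bigcap_i\mathrm{Fix}(S_i)$.

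In 2014, Kazmi and Rizvi [13] treated one inclusion and one mapping by Moudafi's viscosity method [14]. In 2017, Wen, Chen and Lu [16] treated the general problem by the ergodic-type method

$$\begin{cases}u_{n,j}=J_\lambda^B\big[x_n-\epsilon A_j^*(I-J_\lambda^{B_j})A_jx_n\big],\quad j=1,\dots,m,\\ y_n=\beta_{n,0}x_n+\sum_{j=1}^m\beta_{n,j}u_{n,j},\\ x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_iy_n.\end{cases} \tag{1.2}$$

Here $f$ is a contraction, and the weights $\beta_{n,j}\geq0$ satisfy $\sum_{j=0}^m\beta_{n,j}=1$. Suppose that $\Omega\neq\emptyset$, $0<\lambda<1$ and $0<\epsilon<1/\max_j\|A_j\|^2$. Their Theorem 3.1 gives strong convergence to the point $q=P_\Omega f(q)$, where $P_\Omega$ is the metric projection, under the conditions

(i) $1=\alpha_0>\alpha_1>\alpha_2>\cdots$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $\liminf_n\beta_{n,j}>0$ and $\sum_n|\beta_{n+1,j}-\beta_{n,j}|<\infty$ for $j=0,\dots,m$.

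Condition (ii) forces every inclusion to be used at every late step. For projections, and for operators that decrease distances in a similar way, it is well known that each constraint need only be used with bounded gaps. See Bauschke and Borwein [3], Hirstoaga [12] for strongly convergent methods, and Cegielski [8] for split problems. For general nonexpansive mappings, Bauschke's cyclic theorem [2] assumes that the cyclic compositions have no fixed points other than the common ones. The recent viscosity theorem of Sulaver [15] allows oscillating weights, but it relaxes the mappings and keeps each weight eventually away from $0$ and $1$. In (1.2) the $S_i$ are not relaxed, so these results do not say when an inclusion may be skipped.

The purpose of this paper is to replace (ii) by the weakest possible condition. Let $d=\dim H_1$ and $t^+=\max\{t,0\}$. We prove that (1.2) converges strongly to $q$ for all consistent data and all $\{\alpha_n\}$ satisfying (i) if and only if

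$$\liminf_{N\to\infty}\ \inf_{k\geq0}\ \frac1N\sum_{n=k+1}^{k+N}\beta_{n,j}\,\varphi(n)^+>0 \tag{1.3}$$

for every $j\geq1$ and every real trigonometric polynomial $\varphi$ with positive mean and at most $d$ frequencies.

This is a case of Theorem 3.1, which also covers infinitely many inclusions, and vanishing weights with smaller anchoring parameters. Theorem 3.2 restates the condition for $d=\infty$ in terms of Bohr sets. For one prescribed sequence $\{\alpha_n\}$ the condition is sufficient, and Theorem 3.3 shows that it is also necessary if the weights are uniformly recurrent. We do not claim necessity for a prescribed $\{\alpha_n\}$ and arbitrary weights. Theorem 3.4 gives a convergent method that uses one inclusion per step.

## 2. Preliminaries

We allow $m=\infty$. By *consistent data* we mean operators $B,B_j,A_j,S_i$ as above, a $\rho$-contraction $f$, and numbers $\lambda,\epsilon>0$ such that

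$$\Omega\neq\emptyset,\qquad L:=\sup_j\|A_j\|^2<\infty,\qquad \epsilon L<2.$$

This range of $\lambda$ and $\epsilon$ is wider than in [16], but it is standard [7].

We use the following facts from [4]. The mappings $J_\lambda^B$ and $I-J_\lambda^B$ are firmly nonexpansive. If $T$ is nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex. Moreover, $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$ imply $Tz=z$ (the demiclosedness principle).

A *scale* is a nonincreasing sequence $\{\gamma_n\}\subset(0,1]$ with $\sum_n\gamma_n=\infty$. The main example is $\gamma_n\equiv1$. An *interval* is a finite set $I$ of consecutive positive integers, and we put $\gamma(I)=\sum_{n\in I}\gamma_n$.

A *trigonometric polynomial* is a real-valued sequence $\varphi(n)=\sum_\zeta c_\zeta\zeta^n$, where the sum runs over finitely many complex numbers of modulus one. Its *frequencies* are the $\zeta$ with $c_\zeta\neq0$, so a nonreal frequency and its conjugate count as two. Its *mean* is $\mathsf M(\varphi)=c_1$. The sums of $\varphi-\mathsf M(\varphi)$ over intervals are bounded.

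For $d\in\{1,2,\dots,\infty\}$, let $\mathcal P_d$ be the set of trigonometric polynomials with positive mean and at most $d$ frequencies. Given a scale, we say that a nonnegative sequence $\{b_n\}$ satisfies condition $(\mathrm C_d)$ if

$$\liminf_{\gamma(I)\to\infty}\ \frac1{\gamma(I)}\sum_{n\in I}b_n\varphi(n)^+>0\qquad\text{for every }\varphi\in\mathcal P_d.$$

Here $I$ ranges over all intervals.

The first lemma is summation by parts.

**Lemma 2.1.** *Let $\{\sigma_n\}$ be nonnegative and nonincreasing, and let $M\geq0$. If $\sum_{n=k}^{l'}t_n\leq M$ for $k\leq l'\leq l$, then $\sum_{n=k}^l\sigma_nt_n\leq\sigma_kM$.*

The second is known [6, 7]. We include its short proof.

**Lemma 2.2.** *For consistent data and $\{\alpha_n\}$ satisfying* (i)*, put*

$$T_j=J_\lambda^B\big[I-\epsilon A_j^*(I-J_\lambda^{B_j})A_j\big],\qquad W=\sum_{i=1}^\infty(\alpha_{i-1}-\alpha_i)S_i.$$

*These mappings are nonexpansive, $\bigcap_j\mathrm{Fix}(T_j)=\mathscr S$, and $\mathrm{Fix}(W)=\bigcap_i\mathrm{Fix}(S_i)$. There is $\kappa>0$ such that, for all $j$,*

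$$\|T_jx-p\|^2\leq\|x-p\|^2-\kappa\|T_jx-x\|^2,\qquad x\in H_1,\ p\in\Omega. \tag{2.1}$$

*Proof.* Let $g=(I-J_\lambda^{B_j})A_jx$ and $z=x-\epsilon A_j^*g$. Firm nonexpansiveness gives

$$\|T_jx-p\|^2\leq\|z-p\|^2-\|T_jx-z\|^2\leq\|x-p\|^2-\epsilon(2-\epsilon L)\|g\|^2-\|T_jx-z\|^2.$$

The same computation for two arbitrary points shows that $T_j$ is nonexpansive. Since $\|T_jx-x\|\leq\|T_jx-z\|+\epsilon\sqrt L\|g\|$, we obtain (2.1). If $T_jx=x$, then $g=0$ and $x=J_\lambda^Bx$, so $0\in B_j(A_jx)$ and $0\in Bx$. The converse is clear.

The coefficients of $W$ are positive and sum to one, and $\|S_ix-p\|\leq\|x-p\|$. Hence $W$ is well defined and nonexpansive, and it fixes each common fixed point. If $Wx=x$, then

$$\sum_i(\alpha_{i-1}-\alpha_i)\|S_ix-x\|^2=\sum_i(\alpha_{i-1}-\alpha_i)\|S_ix-p\|^2-\|x-p\|^2\leq0.\qquad\square$$

The next lemma attaches an orthogonal operator with discrete spectrum to any bounded approximate orbit of a nonexpansive mapping. No compactness is assumed. Three classical ideas enter its proof: nonexpansive dynamics are isometric on limit sets (Dafermos and Slemrod [9]), barycenters of orbits are fixed points (Baillon [1]), and the covariance operator of an invariant measure produces eigenvectors (Flytzanis [10]).

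**Lemma 2.3.** *Let $W:H_1\to H_1$ be nonexpansive with $W0=0$, and let $\|x_n\|\leq R$ for all $n$. Let $I_s$ be intervals with $\Gamma_s:=\gamma(I_s)\to\infty$ such that*

$$\sum_{n\in I_s}\|x_{n+1}-Wx_n\|=o(\Gamma_s),\qquad \frac1{\Gamma_s}\sum_{n\in I_s}\gamma_nx_n\rightharpoonup c. \tag{2.2}$$

*After passing to a subsequence of $\{I_s\}$, there are a closed subspace $Y$ and an orthogonal operator $U$ on $Y$ with the following properties.*

(a) *$Y$ is the closure of an increasing union of finite-dimensional $U$-invariant subspaces.*

(b) *$c\in Y$ and $Uc=Wc=c$.*

(c) *$\sum_{n\in I_s}\gamma_n|\langle a,x_n\rangle|=o(\Gamma_s)$ for every $a\perp Y$.*

(d) *For all $y$ in a dense subspace of $Y$,*

$$\sum_{n\in I_s}\big|\langle x_{n+1},U^{n+1}y\rangle-\langle x_n,U^ny\rangle\big|=o(\Gamma_s).$$

*Proof.* Put $e_n=\|x_{n+1}-Wx_n\|$ and $\Delta_n=\|x_n\|^2-\|Wx_n\|^2\geq0$. Since $\Delta_n\leq\|x_n\|^2-\|x_{n+1}\|^2+2Re_n$, we have

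$$\sum_{n\in I_s}(\Delta_n+e_n)=o(\Gamma_s). \tag{2.3}$$

For $x\in H_1$, define the weakly continuous function

$$G_x(w,w')=\|Wx\|^2-\|x\|^2+2\langle x,w\rangle-2\langle Wx,w'\rangle.$$

Expanding $\|Wx-Wx_n\|^2\leq\|x-x_n\|^2$ gives $G_x(x_n,Wx_n)\leq\Delta_n$. Therefore

$$G_x(x_n,x_{n+1})\leq\Delta_n+2\|x\|e_n. \tag{2.4}$$

Let $X$ be the closed ball of radius $R$ in the closed linear span of $\{x_n\}$. It is compact and metrizable in the weak topology. Along a subsequence, the probability measures

$$\frac1{\Gamma_s}\sum_{n\in I_s}\gamma_n\delta_{(x_n,x_{n+1})}$$

converge to a probability measure $\pi$ on $X\times X$. For any bounded function $g$, Lemma 2.1 gives $\big|\sum_{I_s}\gamma_n(g(x_{n+1})-g(x_n))\big|\leq2\sup|g|$. So the two marginals of $\pi$ are the same measure $\mu$.

By (2.3), (2.4) and $\gamma_n\leq1$, we have $\int G_x^+\,d\pi=0$. Hence $G_x\leq0$ on the support of $\pi$ for every $x\in H_1$. At a point $(w,w')$ of this support, the choice $x=w$ gives

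$$\|Ww-w'\|^2\leq\|w'\|^2-\|w\|^2.$$

The right side has integral zero, so $w'=Ww$ for $\pi$-almost all $(w,w')$. The weak and norm Borel sets of $X$ coincide, because $X$ is norm separable. Thus $\mu$ is a $W$-invariant Borel probability measure for the norm topology. Let $Z\subset X$ be its support in that topology. Then $\mu(Z)=1$.

The continuous nonnegative functions $\|z\|-\|Wz\|$ and $\|z-z'\|-\|Wz-Wz'\|$ have integral zero with respect to $\mu$ and $\mu\otimes\mu$. So they vanish on $Z$ and $Z\times Z$, and $W$ preserves inner products on $Z$. By invariance, $W(Z)$ is a dense subset of $Z$. It is also complete, so $W(Z)=Z$. Hence $W|_Z$ extends to an orthogonal operator $U$ on $Y=\overline{\operatorname{span}}\,Z$.

The operator $y\mapsto\int\langle y,z\rangle z\,d\mu(z)$ on $Y$ is positive, of trace class and injective, and it commutes with $U$. Its eigenspaces are finite-dimensional and $U$-invariant, and their sum is dense in $Y$. This proves (a).

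We have $c=\int z\,d\mu$, so $c\in Y$ and $Uc=c$. Moreover,

$$\int\|Wc-z\|^2d\mu=\int\|Wc-Wz\|^2d\mu\leq\int\|c-z\|^2d\mu.$$

Since $c$ is the only minimizer of $x\mapsto\int\|x-z\|^2d\mu$, this proves (b). Property (c) holds because $\int|\langle a,z\rangle|\,d\mu=0$ for $a\perp Y$.

Finally, let $y\in Z$ and $t_n=\langle x_n,U^ny\rangle$. Applying (2.4) with $x=U^ny\in Z$ gives $2(t_n-t_{n+1})\leq\Delta_n+2Re_n$. Therefore

$$\sum_{I_s}|t_{n+1}-t_n|=\sum_{I_s}(t_{n+1}-t_n)+2\sum_{I_s}(t_n-t_{n+1})^+\leq2R^2+o(\Gamma_s).$$

By linearity, (d) holds on $\operatorname{span}Z$. □

We now show that under $(\mathrm C_d)$, a linear inequality that holds at the weighted times passes to the ergodic mean.

**Lemma 2.4.** *Assume the hypotheses of Lemma 2.3. Let $0\leq b_n\leq\gamma_n$ satisfy $(\mathrm C_d)$ with $d=\dim H_1$. Let $\ell(x)=\langle a,x\rangle-t$, where $\|a\|=1$ and $t\geq0$. If*

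$$\sum_{n\in I_s}b_n\ell(x_n)^+=o(\Gamma_s), \tag{2.5}$$

*then $\ell(c)\leq0$.*

*Proof.* We may assume $c\neq0$. Take the subsequence, $Y$ and $U$ from Lemma 2.3. By (b), $1$ is an eigenvalue of $U$.

Fix $\delta>0$. By (a), there is a finite-dimensional $U$-invariant subspace $E\subset Y$ with $R\|P_Ya-P_Ea\|\leq\delta$. Let $\Lambda$ consist of $1$ and the complex eigenvalues of $U|_E$. All its elements are eigenvalues of the complexification of $U$, so $|\Lambda|\leq d$. The sequences

$$\varphi_\xi(n)=\ell(U^n\xi),\qquad \xi\in E,\ \|\xi\|\leq R,$$

are trigonometric polynomials with frequencies in $\Lambda$. They form a compact set in the supremum norm, and $\varphi_\xi\leq R$.

We claim that there are $K,\eta>0$ such that, for all these $\xi$ and all intervals $J$ with $\gamma(J)\geq K$,

$$\sum_{n\in J}\gamma_n\varphi_\xi(n)\leq3\delta\gamma(J)+\frac R\eta\sum_{n\in J}b_n\big(\varphi_\xi(n)-\delta\big)^+. \tag{2.6}$$

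The sums of $\varphi_\xi-\mathsf M(\varphi_\xi)$ over intervals are bounded uniformly in $\xi$. So for large $K$, Lemma 2.1 gives (2.6) whenever $\mathsf M(\varphi_\xi)<2\delta$.

Among the $\varphi_\xi$ with mean at least $2\delta$, choose a finite $\delta/2$-net $\varphi^1,\dots,\varphi^r$. Each such $\varphi_\xi$ satisfies $\varphi_\xi-\delta\geq\varphi^i-3\delta/2$ for some $i$, and $\varphi^i-3\delta/2\in\mathcal P_d$. Applying $(\mathrm C_d)$ to these $r$ polynomials, we find $K$ and $\eta$ with $\sum_Jb_n(\varphi_\xi(n)-\delta)^+\geq\eta\gamma(J)$ whenever $\gamma(J)\geq K$. Since $\varphi_\xi\leq R$, the claim follows.

For large $s$, divide $I_s$ into intervals $J$ with $K\leq\gamma(J)\leq2K+1$. For $n\in I_s$, let $n'$ be the first index of the interval containing $n$. Put

$$\xi_n=U^{-n}P_Ex_n,\qquad \psi_n=\varphi_{\xi_{n'}}(n),\qquad \theta_n=|\langle a-P_Ya,x_n\rangle|+\|\xi_n-\xi_{n'}\|.$$

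The identity

$$\ell(x_n)-\psi_n=\langle a-P_Ya,x_n\rangle+\langle P_Ya-P_Ea,x_n\rangle+\langle a,U^n(\xi_n-\xi_{n'})\rangle$$

gives

$$|\ell(x_n)-\psi_n|\leq\delta+\theta_n. \tag{2.7}$$

For $y\in E$ we have $\langle\xi_n,y\rangle=\langle x_n,U^ny\rangle$. So for each $\tilde y$ in the dense subspace of (d),

$$\sum_{I_s}\gamma_n|\langle\xi_n-\xi_{n'},y\rangle|\leq2R\|y-\tilde y\|\Gamma_s+(2K+1)\,o(\Gamma_s).$$

As $\tilde y$ can be arbitrarily close to $y$, the left side is $o(\Gamma_s)$. Letting $y$ run through an orthonormal basis of $E$ and using (c), we obtain $\sum_{I_s}\gamma_n\theta_n=o(\Gamma_s)$.

By (2.7), $(\psi_n-\delta)^+\leq\ell(x_n)^++\theta_n$. Since $b_n\leq\gamma_n$, (2.5) yields $\sum_{I_s}b_n(\psi_n-\delta)^+=o(\Gamma_s)$. Summing (2.6) over the intervals $J$ now gives

$$\sum_{I_s}\gamma_n\psi_n\leq3\delta\Gamma_s+o(\Gamma_s).$$

By (2.7) and (2.2), $\ell(c)\leq4\delta$. Since $\delta$ is arbitrary, the lemma follows. □

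## 3. Main results

For a scale $\{\gamma_n\}$ we consider anchoring parameters satisfying

(A) $\ 1=\alpha_0>\alpha_1>\alpha_2>\cdots$, $\ \sum_n\alpha_n=\infty$, and $\tau_n:=\alpha_n/\gamma_n$ is nonincreasing with limit $0$.

For $\gamma_n\equiv1$, condition (A) is (i), condition $(\mathrm C_d)$ is (1.3), and the bound on the weights in the next theorem is automatic.

**Theorem 3.1.** *Let $d=\dim H_1$ and $1\leq m\leq\infty$. Let $\{\gamma_n\}$ be a scale, and let $\beta_{n,j}\geq0$ satisfy $\sum_{j=0}^m\beta_{n,j}=1$ and $\sum_{j=1}^m\beta_{n,j}\leq\gamma_n$. The following statements are equivalent.*

(a) *For every $j\geq1$, the sequence $\{\beta_{n,j}\}_n$ satisfies $(\mathrm C_d)$.*

(b) *For all consistent data, all $\{\alpha_n\}$ satisfying* (A) *and all $x_1\in H_1$, the sequence generated by* (1.2) *converges strongly to the unique $q\in\Omega$ such that*

$$\langle f(q)-q,w-q\rangle\leq0,\qquad w\in\Omega. \tag{3.1}$$

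*If* (a) *fails, there are $\{\alpha_n\}$ satisfying* (A) *and consistent data for which no sequence generated by* (1.2) *converges weakly to a point of $\Omega$. In these data $f$ is constant, all $S_i$ equal one linear operator of finite rank, and* (1.1) *is a single linear inequality.*

*Proof.* Assume (a). The unique solution $q$ of (3.1) is the fixed point of the contraction $P_\Omega f$. By Lemma 2.2, $\|y_n-q\|\leq\|x_n-q\|$. Hence

$$\|x_{n+1}-q\|\leq[1-(1-\rho)\alpha_n]\|x_n-q\|+\alpha_n\|f(q)-q\|,$$

and $\|x_n-q\|\leq R$ for some $R>0$ and all $n$. Below, $C$ denotes constants independent of $n$ and of the intervals considered. Put

$$D_n=\|x_n-q\|^2,\qquad r_{n,j}=\|T_jx_n-x_n\|,\qquad h_n=\langle f(q)-q,x_{n+1}-q\rangle.$$

Apply $\|x+y\|^2\leq\|x\|^2+2\langle y,x+y\rangle$ with $x+y=x_{n+1}-q$ and $y=\alpha_n(f(q)-q)$. Convexity of the squared norm and (2.1) then give

$$\begin{aligned}D_{n+1}&\leq\alpha_n\rho D_n+(1-\alpha_n)\|y_n-q\|^2+2\alpha_nh_n\\&\leq D_n-(1-\rho)\alpha_nD_n-(1-\alpha_1)\kappa\sum_{j\geq1}\beta_{n,j}r_{n,j}^2+2\alpha_nh_n.\end{aligned} \tag{3.2}$$

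First, we show that $\{x_n\}$ is an approximate orbit of $W$. For every $N$ we have $\sum_I\alpha_n\leq N+\tau_N\gamma(I)$. So $\sum_I\alpha_n=o(\gamma(I))$ as $\gamma(I)\to\infty$. Summing (3.2) over $I$ gives $\sum_I\sum_j\beta_{n,j}r_{n,j}^2=o(\gamma(I))$. By the Cauchy–Schwarz inequality and $\sum_{j\geq1}\beta_{n,j}\leq\gamma_n$,

$$\sum_{n\in I}\sum_{j\geq1}\beta_{n,j}r_{n,j}=o(\gamma(I)). \tag{3.3}$$

The vector $x_{n+1}-Wy_n=\sum_{i>n}(\alpha_{i-1}-\alpha_i)(f(x_n)-S_iy_n)$ has norm at most $C\alpha_n$. Also $\|Wy_n-Wx_n\|\leq\sum_j\beta_{n,j}r_{n,j}$. Therefore

$$\sum_{n\in I}\|x_{n+1}-Wx_n\|=o(\gamma(I)). \tag{3.4}$$

Next, let $I_s$ be intervals with $\Gamma_s=\gamma(I_s)\to\infty$ and $\Gamma_s^{-1}\sum_{I_s}\gamma_nx_n\rightharpoonup c$. We show that $c\in\Omega$. By (3.4), Lemmas 2.3 and 2.4 apply with $q$ as the origin. In particular $Wc=c$.

Suppose that $c\notin\mathrm{Fix}(T_j)$ for some $j$. Choose a continuous affine function $\ell$, with gradient of norm one, such that $\ell\leq0$ on $\mathrm{Fix}(T_j)$ and $\ell(c)>0$. Then $\ell(q)\leq0$. For each $\delta>0$, the demiclosedness principle shows that $\|T_jx-x\|$ is bounded away from zero on the set where $\|x-q\|\leq R$ and $\ell(x)\geq\delta$. Hence

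$$\ell(x_n)^+\leq\delta+C_\delta r_{n,j}\quad\text{for all }n.$$

Since $\delta$ is arbitrary, (3.3) gives $\sum_{I_s}\beta_{n,j}\ell(x_n)^+=o(\Gamma_s)$. Lemma 2.4 then yields $\ell(c)\leq0$, a contradiction. So $c\in\Omega$ by Lemma 2.2.

Now we prove that $x_n\to q$. By Lemma 2.1, replacing $x_{n+1}$ by $x_n$ in $h_n$ changes $\sum_I\gamma_nh_n$ by a bounded amount. Weak compactness, the previous step and (3.1) therefore give

$$\limsup_{\gamma(I)\to\infty}\frac1{\gamma(I)}\sum_{n\in I}\gamma_nh_n\leq0.$$

Fix $\delta>0$. As $\{h_n\}$ is bounded, there is $M\geq0$ with $\sum_I\gamma_n(h_n-\delta)\leq M$ for all intervals $I$. By Lemma 2.1,

$$\sum_{n=k}^l\alpha_n(h_n-\delta)\leq M\tau_k\qquad(k\leq l).$$

Put $\vartheta=3\delta/(1-\rho)$. If $D_n\geq\vartheta$ for $k\leq n\leq l$, then (3.2) gives

$$D_{l+1}\leq D_k+2M\tau_k-\delta\sum_{n=k}^l\alpha_n. \tag{3.5}$$

Since $\sum\alpha_n=\infty$, it follows that $D_n<\vartheta$ infinitely often. For large $n$ with $D_n\geq\vartheta$, let $k-1$ be the last index before $n$ with $D_{k-1}<\vartheta$. By (3.2) and (3.5),

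$$D_n\leq\vartheta+C\alpha_{k-1}+2M\tau_k.$$

Here $k\to\infty$ as $n\to\infty$, so $\limsup D_n\leq\vartheta$. Letting $\delta\to0$ proves (b).

Conversely, suppose that (a) fails. Then there are $j\geq1$, $\varphi\in\mathcal P_d$ and intervals $I_s$ with $\Gamma_s=\gamma(I_s)\to\infty$ such that

$$\sum_{n\in I_s}\beta_{n,j}\varphi(n)^+=o(\Gamma_s).$$

Fix $K\geq1$ and $N$. For large $s$, remove from $I_s$ the indices up to $N$, and divide the rest into intervals $J$ with $K\leq\gamma(J)\leq2K+1$. The number of pieces is comparable to $\Gamma_s$, so the smallest of the sums $\sum_J\beta_{n,j}\varphi(n)^+$ tends to zero as $s\to\infty$. We may therefore choose new intervals, again called $I_s$, such that

$$\max I_s<\min I_{s+1},\qquad\Gamma_1\geq2,\qquad\Gamma_{s+1}\geq2\Gamma_s,\qquad\sum_{n\in I_s}\beta_{n,j}\varphi(n)^+\to0. \tag{3.6}$$

Choose a strictly decreasing sequence $\{\tau_n\}\subset(0,1)$ with $1/(2\Gamma_s)<\tau_n<1/\Gamma_s$ on $I_s$. Put $\alpha_0=1$ and $\alpha_n=\gamma_n\tau_n$. Then $\sum_{I_s}\alpha_n\geq1/2$, and (A) holds.

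Write

$$\varphi(n)=c_1+c_{-1}(-1)^n+\sum_{\operatorname{Im}\zeta>0}2\operatorname{Re}(c_\zeta\zeta^n).$$

Let $E$ be the orthogonal sum of one copy of $\mathbb R$ for each real frequency and one copy of $\mathbb C=\mathbb R^2$ for each frequency with $\operatorname{Im}\zeta>0$. Since $\dim E\leq d$, we may regard $E$ as a subspace of $H_1$. Let $V$ act on each summand as multiplication by its frequency. Put

$$e=(1,0,\dots,0),\qquad w=(1,\dots,1),\qquad a=\big(c_1,c_{-1},(2\bar c_\zeta)_\zeta\big),$$

omitting the entry $c_{-1}$ if it is zero. Then $V$ is orthogonal and

$$\mathrm{Fix}(V)=\mathbb Re,\qquad\langle e,V^nw\rangle=1,\qquad\langle a,V^nw\rangle=\varphi(n),\qquad\langle a,e\rangle>0.$$

After rescaling $\varphi$, we may assume $\|a\|=1$.

Take a unit vector $v\in H_2$, and let all the linear operators in (1.1) be $x\mapsto\langle a,x\rangle v$. Let $B_j$ be the normal cone operator of $\{y:\langle y,v\rangle\leq0\}$, and let $B$ and the remaining monotone operators be zero. Take $S_i=VP_E$, $f\equiv e$, and any $\lambda>0$ and $\epsilon\in(0,2)$. Then $\Omega=\{te:t\leq0\}$, and (1.2) becomes

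$$x_{n+1}=\alpha_ne+(1-\alpha_n)VP_E\big(x_n-\epsilon\beta_{n,j}\langle a,x_n\rangle^+a\big).$$

The numbers $t_n=\langle x_n,V^nw\rangle$ therefore satisfy

$$t_{n+1}-t_n\geq\alpha_n(1-t_n)-\epsilon\|x_n\|\beta_{n,j}\varphi(n)^+. \tag{3.7}$$

Suppose that $x_n\rightharpoonup te$ with $t\leq0$. Since $x_n\in E$ for $n\geq2$, the convergence is strong, and $t_n\to t$. Sum (3.7) over $I_s$. The left side tends to zero, while by (3.6) the right side has lower limit at least $1/2$. This contradiction completes the proof. □

Condition (ii) implies $(\mathrm C_\infty)$ for $\gamma_n\equiv1$, because $\varphi^+\geq\varphi$ and $\mathsf M(\varphi)>0$. So Theorem 3.1 contains [16, Theorem 3.1].

A *Bohr set* is a set of the form

$$\mathcal B=\{n\geq1:|\zeta_l^{\,n-n_0}-1|<\delta\ \text{ for }l=1,\dots,r\},$$

where $|\zeta_l|=1$, $n_0\in\mathbb Z$ and $\delta>0$. Such a set is infinite and has bounded gaps. A *piecewise Bohr set* is the intersection of a Bohr set with a set containing arbitrarily long intervals; see [5].

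**Theorem 3.2.** *In Theorem 3.1, let $H_1$ be infinite-dimensional. Then* (b) *holds if and only if, for every $j\geq1$ and every Bohr set $\mathcal B$,*

$$\liminf_{\gamma(I)\to\infty}\frac1{\gamma(I)}\sum_{n\in I\cap\mathcal B}\beta_{n,j}>0. \tag{3.8}$$

*For $\gamma_n\equiv1$, this means that no sequence $\{\beta_{n,j}\}_n$ with $j\geq1$ tends to zero along a piecewise Bohr set.*

*Proof.* If $\varphi\in\mathcal P_\infty$, then $\varphi(n_0)>0$ for some $n_0$, and $\varphi\geq\varphi(n_0)/2$ on a Bohr set. So (3.8) implies $(\mathrm C_\infty)$.

Conversely, let $\mathcal B$ be given. We may assume $\delta<1$. Put

$$\psi(n)=4r-\sum_{l=1}^r|\zeta_l^{\,n-n_0}-1|^2,\qquad c=4r-\delta^2.$$

Then $\psi\geq0$ everywhere and $\psi\leq c$ outside $\mathcal B$. Also $\psi\geq c+\delta^2/2$ on a smaller Bohr set, which has positive lower density. For large $N$, the polynomial $\varphi=\psi^N-c^N$ therefore has positive mean. Since $\varphi^+$ is bounded and vanishes outside $\mathcal B$, condition $(\mathrm C_\infty)$ implies (3.8).

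Let $\gamma_n\equiv1$. If $\beta_{n,j}\to0$ along a piecewise Bohr set, then (3.8) fails for the corresponding Bohr set. If (3.8) fails, the subdivision used for (3.6) gives disjoint intervals $I_s$ with $|I_s|\to\infty$ and $\sum_{I_s\cap\mathcal B}\beta_{n,j}\to0$. Then $\beta_{n,j}\to0$ along $\mathcal B\cap\bigcup_sI_s$. □

A sequence $\{b_n\}$ is *uniformly recurrent* if, for every $N$, each sufficiently long interval contains an integer $k$ with $\max_{n\leq N}|b_{n+k}-b_n|<1/N$. Periodic and almost periodic sequences are examples. For such weights the answer does not depend on the anchoring parameters.

**Theorem 3.3.** *In Theorem 3.1, let $\gamma_n\equiv1$ and let $\{\beta_{n,j}\}_n$ be uniformly recurrent for each $j\geq1$. Fix one sequence $\{\alpha_n\}$ satisfying* (i)*. Then* (1.2) *converges strongly to $q$ for all consistent data and all $x_1$ if and only if, for every $j\geq1$ and $\varphi\in\mathcal P_d$, there is $n$ with $\beta_{n,j}\varphi(n)>0$.*

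*Proof.* Suppose that $\beta_{n,j}\varphi(n)^+=0$ for all $n$. Use the data constructed in the proof of Theorem 3.1. Summing (3.7) over intervals $I_s$ with $\min I_s\to\infty$ and $\sum_{I_s}\alpha_n\geq1/2$ shows that convergence fails for the given $\{\alpha_n\}$.

Conversely, suppose that convergence fails. By Theorem 3.1, $(\mathrm C_d)$ fails for some $j$ and $\varphi$, so (3.6) holds. By uniform recurrence, for each $N$ there is $k_N$ such that

$$|\beta_{n+k_N,j}-\beta_{n,j}|<\frac1N,\qquad\beta_{n+k_N,j}\,\varphi(n+k_N)^+<\frac1N\qquad(1\leq n\leq N).$$

A subsequence of the translates $\varphi(\cdot+k_N)$ converges uniformly to a polynomial $\psi$ with the same mean and frequencies. Thus $\psi\in\mathcal P_d$ and $\beta_{n,j}\psi(n)^+=0$ for all $n$. □

For example, take the cyclic order: $2\leq m<\infty$, and $\beta_{n,j}=1$ when $n\equiv j\pmod m$, for $1\leq j\leq m$. The polynomial $1-\cos(2\pi(n-j)/m)$ has mean one and vanishes whenever inclusion $j$ is used. So for every $\{\alpha_n\}$ satisfying (i), the cyclic order fails for some data if $d\geq3$, and already for $d=2$ if $m=2$. The next order always works.

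**Theorem 3.4.** *Let $s_2(n)$ be the sum of the binary digits of $n$. If $m<\infty$, define $j(n)\in\{1,\dots,m\}$ by $j(n)\equiv s_2(n)\pmod m$. If $m=\infty$, let $2^{j(n)-1}$ be the largest power of $2$ dividing $s_2(n)$. For all consistent data, every scale, every $\{\alpha_n\}$ satisfying* (A) *and every $x_1$, the sequence*

$$\begin{cases}y_n=(1-\gamma_n)x_n+\gamma_nT_{j(n)}x_n,\\ x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_iy_n\end{cases} \tag{3.9}$$

*converges strongly to $q=P_\Omega f(q)$. For $f=0$, the limit is the element of minimum norm of $\Omega$.*

*Proof.* Fix $j$, and let $\chi_n$ be the indicator of $j(n)=j$. In both cases this condition has the form $s_2(n)\equiv k\pmod r$, so

$$\chi_n=\frac1r\sum_{\omega^r=1}\omega^{s_2(n)-k}.$$

We use the classical product formula for digit sums; see Gelfond [11]. For $|\zeta|=1$, the sum of $\omega^{s_2(n)}\zeta^n$ over a block $[i2^N,(i+1)2^N)$ has modulus

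$$\prod_{l=0}^{N-1}\big|1+\omega\zeta^{2^l}\big|.$$

If $\omega\neq1$, then $\max_{|z|=1}|1+\omega z||1+\omega z^2|<4$, so this product is $o(2^N)$. Hence the averages of $\omega^{s_2(n)}\zeta^n$ over intervals $I$ tend to zero as $|I|\to\infty$.

For $\varphi\in\mathcal P_\infty$, the averages of $\chi_n\varphi(n)$ therefore tend to $\mathsf M(\varphi)/r$. So the sums of $\mathsf M(\varphi)/(2r)-\chi_n\varphi(n)^+$ over all intervals are bounded above. By Lemma 2.1, the weights $\beta_{n,j}=\gamma_n\chi_n$ satisfy $(\mathrm C_\infty)$, and Theorem 3.1 applies. □

## 4. Numerical examples

The first example compares the two orders. Its iterates can be computed exactly.

**Example 4.1.** Let $H_1=\mathbb R^2$, $H_2=\mathbb R$, $m=2$ and $B=0$. Let $A_1,A_2$ be the coordinate functionals, and let $B_1,B_2$ be the normal cone operators of $(-\infty,0]$ and $(-\infty,1]$. Let every $S_i$ exchange the two coordinates. Take

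$$f\equiv(1,1),\qquad x_1=(1,1),\qquad\lambda=\epsilon=1,\qquad\gamma_n\equiv1,\qquad\alpha_n=\frac1{n+1}.$$

Then $\Omega=\{(t,t):t\leq0\}$ and $q=0$. Use one inclusion per step, and put $b_n=\beta_{n,1}\in\{0,1\}$. The iterates stay in $[0,1]^2$, and $X_n=nx_n$ satisfies

$$X_{n+1}=\big(1+X_n^{(2)},\ 1+(1-b_n)X_n^{(1)}\big). \tag{4.1}$$

In the cyclic order, $b_n=1$ exactly when $n$ is odd. Induction gives, for $k\geq1$,

$$x_{2k}=\Big(1,\frac1{2k}\Big),\qquad x_{2k+1}=\Big(\frac2{2k+1},1\Big).$$

Neither cluster point lies in $\Omega$.

In the order of Theorem 3.4, $b_n=1$ exactly when $s_2(n)$ is odd. At least one of $b_n,b_{n+2},b_{n+4}$ then equals $1$. Since $X_{n+2}^{(1)}=2+(1-b_n)X_n^{(1)}$, we get $X_n^{(1)}\leq6$ and $X_n^{(2)}\leq5$. Hence $\|x_n\|<8/n$.

Table 1: Exact values of $x_n$ obtained from (4.1).

| $n$ | Cyclic order | Digit-sum order |
|---|---|---|
| 10 | $(1,\ 1/10)$ | $(2/10,\ 3/10)$ |
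| 11 | $(2/11,\ 1)$ | $(4/11,\ 3/11)$ |
| 100 | $(1,\ 1/100)$ | $(2/100,\ 3/100)$ |
| 101 | $(2/101,\ 1)$ | $(4/101,\ 1/101)$ |
| 1000 | $(1,\ 1/1000)$ | $(2/1000,\ 3/1000)$ |
| 1001 | $(2/1001,\ 1)$ | $(4/1001,\ 3/1001)$ |

The second example shows that, for $\gamma_n\equiv1$, the conditions $(\mathrm C_d)$ are all different.

**Example 4.2.** Let $m=1$ and $r\geq2$. Skip the inclusion once in every $r$ steps: put $\beta_{n,1}=0$ if $r$ divides $n$, and $\beta_{n,1}=1/2$ otherwise. Fix $\{\alpha_n\}$ satisfying (i). Then (1.2) converges to $q$ for all consistent data and all $x_1$ if and only if $\dim H_1<r$.

Indeed, $\varphi(n)=\sum_{\zeta^r=1}\zeta^n$ belongs to $\mathcal P_r$ and vanishes wherever $\beta_{n,1}>0$. By Theorem 3.3, convergence fails for some data when $\dim H_1\geq r$.

Now let $\varphi\in\mathcal P_{r-1}$. Some $r$th root of unity $\zeta\neq1$ is not a frequency of $\varphi$, and then neither is $\bar\zeta$. The polynomial $g(n)=1-\operatorname{Re}\zeta^n$ satisfies

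$$0\leq g(n)\leq4\beta_{n,1},\qquad\mathsf M(g\varphi)=\mathsf M(\varphi)>0.$$

Since $\beta_{n,1}\varphi(n)^+\geq g(n)\varphi(n)/4$, condition $(\mathrm C_{r-1})$ holds. Theorem 3.1 gives convergence when $\dim H_1<r$.
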